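# A Sharp Limit on Layer-wise Update Recycling in a Model of Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLUAR (Kim, Kang and Lee, 2025) saves communication by reusing the previous updates of $\delta$ out of $L$ layers, sampled in inverse proportion to their update-to-weight ratios. We determine how large $\delta/L$ can be in a model of normalized networks. The model has scale-invariant layers with constant gradient norm on the unit sphere, trained with one local step of plain SGD at a constant learning rate.

For every learning rate and initialization, almost surely at most $(\gamma+o(1))(L-\delta)$ layers keep a bounded average staleness, as $L-\delta\to\infty$. Here $\gamma=6.305\ldots$ solves $\ln\gamma+1/\gamma=2$. This constant is optimal, so the critical recycled fraction is $1-1/\gamma\approx84.14\%$. At any fixed larger fraction, with many layers and a small learning rate, a constant fraction of the layers are with high probability uploaded only $O(\log\log T)$ times in $T$ rounds. On an explicit high-dimensional loss these layers stay near chance level, although uniform selection and update dropping both reach the minimum.

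## 1 Introduction

Update recycling reduces the upload cost of Federated Learning (FL). In FedLUAR [1], the server scores each layer by the ratio of its update norm to its weight norm. It samples $\delta$ layers, favoring low scores, and applies their old updates again. Only the other $n=L-\delta$ layers are uploaded.

Kim et al. [1] bound the gradient norms along the run when the recycled layers carry less than $1/16$ of the squared gradient norm. They also argue that random selection keeps a layer from being recycled too long, and they find empirically that recycling beats dropping. Their accuracy deteriorates at the largest values of $\delta$ tested. We ask how far $\delta$ can be raised before the selection rule itself fails.

We find an obstruction caused by the weight norm in the score. Reusing an update inflates the norm of a normalized layer. This lowers the layer's score, which causes more reuse. Normalization counteracts this feedback, because a larger norm also means a smaller gradient.

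We determine which effect wins in the constant-base-gradient model of [3], with one local SGD step and no momentum or weight decay. Our results are as follows.

- Almost surely, at most $(6.305\ldots+o(1))n$ layers keep a bounded average staleness, however large $L$ is (Theorem 2).
- The constant is attained from equal initial scores at small learning rates (Theorem 3).
- For small learning rates and $n\ge 2\sqrt L/\ln L$, with high probability every other layer is uploaded only $O(\log\log T)$ times (Theorem 4).
- On an explicit loss, this prevents learning, while dropping the selected updates does not (Theorem 5).

The first two results extend to sampling by any negative power of the score, with an explicit constant for each power.

## 2 Related Work

**Stale Updates** – The analysis in [1] controls the Euclidean gradient norm and does not use the form of the selection probabilities. Data-dependent delays have been studied in asynchronous SGD [7]. In our model the schedule is independent of the data, so selection does not favor particular samples. The schedule also does not depend on the dimensions of the layers.

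**Gradient-Weight Ratio in Normalized Networks** – Building on WNGrad [4], Arora, Li and Lyu [2] showed that the norm growth of scale-invariant layers tunes their effective learning rates automatically. Mehmeti-Göpel and Wand [3] proved that, with constant base gradients, the gradient-to-weight ratios of all layers equalize for every constant learning rate. Their recursion is the case $N=1$ of our equation (1). We show where this equalization breaks down under FedLUAR. Balancing caused by weight decay is studied in [5, 6].

**Reinforced Processes** – The closest probabilistic result is due to Benaïm, Raimond and Schapira [8], who determine on how many sites a strongly vertex-reinforced walk on a complete graph can localize. Our process differs in that weights grow with squared waiting times and many items are drawn without replacement. We borrow two standard techniques. One is a Poisson-equation correction for Markov noise, as used in [8]. The other is Pemantle's argument for nonconvergence to unstable points [9].

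## 3 Method

### 3.1 Motivation

The following calculation is heuristic and is not used in the proofs. Let $w$ be the inverse score of a layer. Applying one update $N$ times adds about $2N^2$ to $w^2$, whereas $N$ fresh updates add about $2N$. If the layer is uploaded with probability $q$ per round, then $w^2$ grows at the average rate $4/q-2$.

With many layers, $q\approx e^{-bw}$ for a common $b$. The relative growth rate is therefore $(4e^{bw}-2)/w^2$. It increases with $w$ exactly when $\ln(1/q)+q>2$. In that regime, a layer that is slightly ahead moves further ahead.

### 3.2 Layer-wise Update Recycling

Each round uses one local SGD step with constant learning rate $\eta$. A fresh update is thus $\Delta_{t,l}=-\eta g_{t,l}$, where $g_{t,l}$ is the aggregated stochastic gradient of layer $l$. All layers start nonzero, and $1\le\delta<L$.

In the first round every layer is uploaded. Whenever layer $l$ is uploaded, the server stores $\Delta_{t,l}$ and the score $s_l=\|\Delta_{t,l}\|/\|\mathbf x_{t,l}\|$. In each later round, $\delta$ layers are drawn successively without replacement, with probabilities proportional to $s_l^{-p}$. These are recycled, and the other $n$ layers are uploaded. Every layer then applies its stored update.

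FedLUAR is the case $p=1$. We allow any fixed $p>0$.

Let $w_l(t)=1/s_l$ after round $t$, and call it the *weight* of the layer in the sampler. Let $N_l(t)\ge1$ be the number of times its stored update has been applied by then. We distinguish two behaviors.

- A layer is **active** if the averages of $N_l(t)$ over the first $T$ rounds are bounded in $T$.
- A layer is **starved** if it is uploaded $O(\log\log T)$ times in the first $T$ rounds, and the angle between its parameter vectors at consecutive uploads tends to $\pi/2$.

**Potential Limitations** – We read the sampling step of [1] as successive sampling without replacement, with scores refreshed at uploads as described in its Section 3.2. Our results concern the long run and do not cover momentum, weight decay or several local steps. Assumption 2 below is exact in the example of Section 4, but only approximate in real training [3]. The threshold counts layers, so it translates directly into communication cost only when layers have equal sizes.

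### 3.3 Theoretical Analysis

All results use the following assumptions. Proofs are in the Appendix.

**Assumption 1.** *(Scale invariance) $\langle g_{t,l},\mathbf x_{t,l}\rangle=0$ for all $t,l$.*

**Assumption 2.** *(Constant base gradient) There are constants $G_l>0$ with $\|\mathbf x_{t,l}\|\,\|g_{t,l}\|=G_l$ for all $t,l$.*

Assumption 1 holds whenever the sample losses are invariant under positive rescaling of each layer [2]. Assumption 2 is the pathwise form of the model in [3]. The loss need not be separable across layers.

**Lemma 1.** *(score dynamics) If layer $l$ is uploaded in round $t+1$, then*
$$w_l(t+1)=w_l(t)+\frac{N_l(t)^2}{w_l(t)},\qquad N_l(t+1)=1, \tag{1}$$
*and its direction has turned by $\arctan(N_l(t)/w_l(t))$ since its previous upload. Otherwise $w_l$ is unchanged and $N_l$ increases by one.*

Let $\gamma_p$ be the unique root in $(1,\infty)$ of
$$p\ln\gamma_p+1/\gamma_p=2.$$
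Write $\gamma=\gamma_1=6.305\ldots$ and $H_k=\sum_{j\le k}1/j$.

**Theorem 2.** *(upper limit) There are integers $K_p(n)$ satisfying*
$$K_p(n)<e^{2/p}(n+1),\qquad \limsup_{n\to\infty}K_p(n)/n\le\gamma_p,$$
*such that for every $L$, every $\eta>0$ and every initialization, almost surely at most $K_p(n)$ layers are active.*

**Theorem 3.** *(tightness) Suppose that the initial scores are equal and*
$$p\,\frac{L}{L-1}(H_L-H_n)+\frac nL<2. \tag{2}$$
*With probability tending to one as $\eta\to0$, all layers are active and $w_i(t)/w_j(t)\to1$ for all $i,j$.*

**Theorem 4.** *(starvation) Let $p=1$, $\delta\ge2$ and $n(n+1)H_L^2>4L$. Fix the initialization and the $G_l$. With probability tending to one as $\eta\to0$, every layer is active or starved. On this event, almost surely at least $L-K_1(n)$ layers are starved.*

**Remark 1.** *Since $H_L-H_n\le\ln(L/n)$, condition (2) holds for $L\le(\gamma_p-\varepsilon)n$ and large $n$. Hence $\gamma_p$ is optimal in Theorem 2. The bounds are also informative at moderate depth. For $p=1$ and $L=40$, Theorem 3 covers every $\delta\le33$, while Theorem 4 gives at least four starved layers at $\delta=36$.*

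**Remark 2.** *Lowering $p$ raises the limit, but no $p>0$ removes it. If the $G_l$ are equal, sampling by inverse update norm is the case $p=1/2$, with $\gamma_{1/2}\approx52.6$. In this model, dividing by the weight norm thus lowers the limit about eightfold.*

## 4 An Explicit Example

**Setting** – Take one client and $L$ layers in $\mathbb R^d$, $d\ge4$, each initialized with norm one. Fix a unit vector $\theta^\star$. A sample consists of independent unit vectors $\xi_l$ with density $1+\langle\xi_l,\theta^\star\rangle$ relative to the uniform distribution. Each round uses one sample, with the angular loss
$$f(\mathbf x,\xi)=\sum_l\angle(\mathbf x_l,\xi_l).$$
Assumptions 1 and 2 hold with $G_l=1$. Put $\theta_l=\mathbf x_l/\|\mathbf x_l\|$. The excess population loss $F-\min F$ is a positive multiple of
$$\mathcal E(\mathbf x)=\frac1L\sum_l\bigl(1-\langle\theta_l,\theta^\star\rangle\bigr).$$
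Uniformly random directions give $\mathbb E\,\mathcal E=1$.

**Comparative Study** – As in the ablation of [1], *dropping* uses the same selection rule but leaves the selected layers unchanged.

**Theorem 5.** *For this loss, every $\eta>0$ and every $\delta<L$, the following hold.*

*(a) Under FedAvg, under recycling with uniform selection, and under dropping, $\mathcal E(\mathbf x_t)\to0$ almost surely.*

*(b) Under FedLUAR, the direction of every active layer converges almost surely to $\theta^\star$.*

*(c) Under FedLUAR,*
$$\liminf_{t\to\infty}\mathbb E\,\mathcal E(\mathbf x_t)\ge\Bigl(1-\sqrt{\tfrac2{d-1}}\Bigr)\frac{\mathbb E[\#\text{ starved layers}]}{L}.$$

Combining Theorems 2–5 gives a threshold for the loss.

**Corollary 6.** *Run FedLUAR on this example with $\delta/L\to\rho\in(0,1)$ as $L\to\infty$. If $\rho<1-1/\gamma$, then for every large $L$, $\Pr(\mathcal E(\mathbf x_t)\to0)\to1$ as $\eta\to0$. If $\rho>1-1/\gamma$, then*
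$$\liminf_{L\to\infty}\ \liminf_{\eta\to0}\ \liminf_{t\to\infty}\ \mathbb E\,\mathcal E(\mathbf x_t)\ge\bigl(1-\gamma(1-\rho)\bigr)\Bigl(1-\sqrt{\tfrac2{d-1}}\Bigr)>0.$$

**Remark 3.** *Layer norms never decrease, so each term of the loss can be cut off smoothly inside the unit ball without changing the run. The example then satisfies the smoothness, unbiasedness and variance assumptions of [1]. It does not contradict the gradient bound there. Indeed, $\|\nabla F(\mathbf x_t)\|\to0$ on both sides of the threshold, because the norms grow. Thus even convergence of the gradient to zero for every $\delta$ would not certify that FedLUAR learns.*

## 5 Conclusion

In the constant-base-gradient model, FedLUAR's selection rule can keep all layers active up to a recycled fraction of about $84.14\%$, and asymptotically no further. On our example the failure needs both recycling and score-based selection, since removing either restores convergence. Whether a similar threshold holds with weight decay or several local steps remains open.

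## A Appendix

The proofs are organized as follows.

- Section A.1 proves Lemma 1 and the basic estimates.
- Section A.2 bounds the sensitivity of the sampler.
- Section A.3 proves Theorems 2 and 3.
- Sections A.4 and A.5 prove Theorems 4 and 5.

Positive constants $c,C$ may change from line to line and never depend on $t$. Besides standard martingale inequalities, we use two results of Lévy [10]. His zero–one law states that $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$ for $E\in\mathcal F_\infty$. His Borel–Cantelli lemma states that if adapted events occur infinitely often, their count is almost surely asymptotic to the sum of their conditional probabilities.

### A.1 Score Dynamics

**Proof of Lemma 1.** At an upload, $w=\|\mathbf x\|/\|\Delta\|=\|\mathbf x\|^2/(\eta G_l)$. Orthogonality gives
$$\|\mathbf x+N\Delta\|^2=\|\mathbf x\|^2(1+N^2/w^2).$$
This yields (1) and the stated angle. ∎

It is convenient to give the first round the number $t_*=\lfloor\min_l w_l^2/2\rfloor$, computed from the initial weights. Note that $t_*\to\infty$ as $\eta\to0$. A *hold* is the period between consecutive uploads of a layer. A hold of length $N$ adds $2N^2+N^4/w^2\ge2N$ to $w^2$, so
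$$w_l(t)^2\ge2\bigl(t-N_l(t)+1\bigr). \tag{3}$$

We use the standard representation of successive sampling by independent exponential clocks with rates $w_l^p$. The last $n$ clocks to ring are uploaded. Let $\mathcal F_t$ be the history of the selections. Let $I_l$ indicate an upload in round $t+1$, and let $q_l(t)=\mathbb E[I_l\mid\mathcal F_t]$. Three facts will be used.

- **(F1)** $q_l$ is nonincreasing in $w_l$ and nondecreasing in the other weights.
- **(F2)** If $w_l^2\le R\min_k w_k^2$, then $q_l\ge c(R)$.
- **(F3)** Put $r=\lceil3/p\rceil$. If $L\ge n+r-1$, let $m(t)$ be the $(n+r-1)$-th smallest weight. Then $q_l\le C(m/w_l)^3$.

The first two are immediate from the clocks. For (F3), we may assume $w_l>m$. If $l$ is uploaded, at least $r$ of the $n+r-1$ lightest layers ring before it. Any fixed $r$ of them do so with probability at most $r!\,(m/w_l)^{pr}$.

**Lemma 7.** *(active layers) Almost surely, $\min_l w_l(t)^2\ge ct$ for large $t$, so every layer is uploaded infinitely often. Moreover, almost surely, a layer is active if and only if $w_l(t)^2=O(t)$, and in that case $N_l(t)\le\ln^2t$ for large $t$.*

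*Proof.* In each round, the lightest layer is uploaded with conditional probability at least $1/L$. Such an upload adds at least $2$ to its squared weight. If $\min_lw_l(t)^2=M$, there have been at most $L(M/2+1)$ such uploads. The martingale law of large numbers gives $M\ge ct$.

Suppose $w_l^2=O(t)$. By (F2), $q_l$ is bounded below. For each $c>0$, the probability of missing the $\ln^2t-1$ rounds before $t$ while $q_l\ge c$ is summable in $t$. Hence $N_l\le\ln^2t$ eventually. The completed holds satisfy $2\sum N^2\le w_l^2=O(t)$, so the layer is active.

Conversely, let an active layer have upload times $t_k$, weights $w_k$ and holds $N_k=t_{k+1}-t_k$. Then $\sum_{j\le k}N_j^2=O(t_k+N_k)$. Thus $N_k^2=O(t_k)=O(w_k^2)$ by (3). It follows that $w_{k+1}^2-w_k^2=O(N_k^2)$, and so $w_k^2=O(t_k)$. ∎

**Lemma 8.** *(escape) Almost surely on the event $\{m(t)^2=O(t)\}$, every layer is active or starved.*

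*Proof.* Fix $R$ and $t_0$. We intersect every failure event below with the event that $m(t)^2\le Rt$ for all $t\ge t_0$. Until this inequality first fails, (F3) gives $q_l(t)\le Ct^{3/2}w_l^{-3}$.

Describe an upload by its time and new weight $(t,w)$, and put $z=w^2/t$. By Lemma 7, for every $Z$, a layer that is not active has an upload after $t_0$ with $z\ge Z$. Take $Z$ large and start at the first such upload. Call an upload *deep* if $t\le w^{1.3}$.

**Reaching a deep upload.** Suppose $(t,w)$ is not deep. Let $(t',w')$ be the first upload with $w'\ge2w$, and let $\nu$ count the uploads in $(t,1.1t]$. The upload probability in that interval is at most $Cz^{-3/2}$. By Markov's inequality, $\nu<t/(600z)$ except with probability $Cz^{-1/2}$.

On this event, the hold ending at $t'$ starts by time $1.1t$. Suppose otherwise. The holds completed in $(t,1.1t]$ then satisfy $2\sum N^2\le3w^2$. By Cauchy–Schwarz, their total length is at most $\sqrt{1.5\nu w^2}<t/20$. The next hold therefore has length $N>t/20\ge w$. By (1), it ends with weight at least $2N\ge2w$, a contradiction.

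A hold is never longer than the weight it produces, so $t'\le1.1t+w'$. If $(t',w')$ is not deep, then $w'\le t'/12$, which gives $t'\le1.2t$ and $z'\ge3z$. Since $2^{1.3}>1.2$, repeating this step reaches a deep upload. The total failure probability is at most $CZ^{-1/2}$.

**Staying deep.** After a deep upload, the next hold is shorter than $w^{1.01}$ with probability at most
$$Cw^{1.01}(2w^{1.3})^{3/2}w^{-3}\le Cw^{-0.04}.$$
Otherwise the next upload $(t',w')$ has $w'\ge w^{1.02}$ and $t'\le w^{1.3}+w'\le w'^{1.3}$, so it is deep again. As $w\ge\sqrt Z$, these failure probabilities sum to at most $CZ^{-0.02}$.

If no failure occurs, then eventually $N_k\ge w_k^{1.01}$ and $w_{k+1}\ge w_k^{1.02}$. The holds grow doubly exponentially and $N_k/w_k\to\infty$, so the layer is starved. Let $Z\to\infty$, and take a countable union over $R$ and $t_0$. ∎

### A.2 Sensitivity of the Sampler

Consider $K>n$ independent exponential clocks, one of which has rate $a$. Let $Q(a)$ be the probability that this clock is among the last $n$, and put $h(a)=-aQ'(a)/Q(a)$. Call $K$ **unstable** if
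$$p\,h(a)+Q(a)>2$$
whenever at most one of the other rates exceeds $a$.

**Lemma 9.** *(sensitivity) (a) Every $K\ge e^{2/p}(n+1)$ is unstable. (b) For each $\varepsilon>0$ and all large $n$, every $K\ge(\gamma_p+\varepsilon)n$ is unstable.*

*Proof.* Let $X$ be the time at which only $n-1$ of the other clocks remain, and let $\Phi$ be its distribution function. Then
$$Q=\mathbb Ee^{-aX},\qquad h=\frac{a\,\mathbb E[Xe^{-aX}]}{Q}=a\,\frac{\int_0^\infty se^{-as}\Phi(s)\,ds}{\int_0^\infty e^{-as}\Phi(s)\,ds}-1. \tag{4}$$

**(a)** We first show that deleting the fastest other clock, of rate $A$, cannot increase $h$. Let $Z_s$ count the clocks among the remaining $K-2$ that have not rung by time $s$. Then
$$\Phi(s)=\Pr(Z_s\le n-1)\,\bigl[1-e^{-As}\Pr(Z_s=n-1\mid Z_s\le n-1)\bigr].$$
The probability $\Pr(Z_s=j)$ is proportional to the elementary symmetric polynomial $\sigma_j$ of the odds $1/(e^{a_is}-1)$, where the $a_i$ are the rates. By Newton's inequalities, $\sigma_{j+1}/\sigma_j$ is nondecreasing in each variable. The odds decrease with $s$, so the bracket is nondecreasing in $s$. Multiplying a density by a nondecreasing function cannot lower its mean after normalization. The claim now follows from (4).

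After the deletion, all rates are at most $a$. Condition on the order of the $K-2$ other clocks, and let $W_j\le ja$ be the total rate of the last $j$ of them. The spacings are independent exponentials with rates $W_j$, so
$$Q=\mathbb E\prod_{j=n}^{K-2}\frac{W_j}{W_j+a}.$$
Thus $h$ is a weighted average of the sums $\sum_j a/(W_j+a)$. Each sum is at least
$$H_{K-1}-H_n\ge\ln\frac K{n+1}\ge\frac2p.$$
Since $Q>0$, part (a) follows.

**(b)** Suppose there are counterexamples with $n\to\infty$, and scale them so that $a=1$. They have $h\le2/p$, and $K=O(n)$ by (a). Put $k=K-n\ge cn$. Let $B_s$ count the other clocks that have rung by time $s$, and let $\mu(s)=\mathbb EB_s$. Then $\Phi(s)=\Pr(B_s\ge k)$.

Define $s_n$ by $\mu(s_n)=k$. Since $\mu(s)\le1+K(1-e^{-s})$, we have $s_n\ge\ln(K/(n+1))$. Pass to a subsequence with
$$s_n\to s_\infty\in[\ln(\gamma_p+\varepsilon),\infty].$$

The logarithmic derivative of $1-e^{-us}$ in $s$ is $u/(e^{us}-1)$, which decreases in $u$. All rates but one are at most $1$. Hence, for $0<s<s'$,
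$$\mu(s')\ge\frac{1-e^{-s'}}{1-e^{-s}}\,(\mu(s)-1).$$
For large $n$, it follows that $\mu(s)\le k-c(s)n$ for each fixed $s<s_\infty$, and that $\mu(s)\ge k+c(s)n$ for each fixed $s>s_\infty$.

If $s_\infty<\infty$, Chebyshev's inequality gives $X\to s_\infty$ in probability. By (4), $ph+Q\to ps_\infty+e^{-s_\infty}$. This limit exceeds $2$, since $ps+e^{-s}$ is convex, equals $1$ at $0$, and equals $2$ at $\ln\gamma_p$. This is a contradiction.

Suppose instead that $s_\infty=\infty$. The log-odds that a given clock has rung have derivative at least $1/s$. The indicator that it has rung has nonnegative covariance with $\mathbf 1\{B_s\ge k\}$. Differentiating the product measure gives
$$\Phi'(s)\ge\frac1s\operatorname{Cov}\bigl(\mathbf 1\{B_s\ge k\},B_s\bigr)\ge\Phi(s)\,\frac{k-\mu(s)}s.$$
For fixed $s$, integration over $[s,s+1]$ yields
$$\Phi(s)\le e^{-cn}\Phi(s+1)\le e^{-cn}e^{s+1}Q.$$
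By (4), $h\ge s(1-o(1))$ for every $s$. This contradicts $h\le2/p$. ∎

Define $K_p(n)$ as the largest integer that is at most $n+\lceil3/p\rceil$ or is not unstable. Lemma 9, together with $n+\lceil3/p\rceil<e^{2/p}(n+1)$, gives the two bounds on $K_p(n)$ in Theorem 2.

### A.3 The Threshold

Fix a set $S$ of more than $n$ layers, a constant $R$, and a large $t_0\ge t_*$. Put $\pi(t)=\sum_{k\notin S}q_k(t)$. Let $\zeta$ be the first time $t\ge t_0$ at which one of the following fails:
$$\min_kw_k^2\ge t/R,\qquad \max_{l\in S}w_l^2\le Rt,\qquad\max_{l\in S}N_l\le\ln^2t,\qquad\sum_{s=t_0}^t\pi(s)\le\ln t. \tag{5}$$

For $y\in\mathbb R^S$, let $Q_l(y)$ be the probability that $l$ is among the last $n$ clocks of $S$, when the rates are $e^{py_k/2}$. Define
$$\phi_l(y)=e^{-y_l}\bigl(4/Q_l(y)-2\bigr).$$
Write $\bar q_l=Q_l((\ln w_k^2)_{k\in S})$. To account for the hold in progress, set
$$V_l=w_l^2+2N_l^2+(4/\bar q_l-4)N_l,\qquad Y_l=\ln V_l.$$

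**Lemma 10.** *(drift and noise) For $t_0\le t<\zeta$,*
$$Y(t+1)-Y(t)=\phi(Y(t))+M(t+1)+\varrho(t+1),$$
*where $M$ is a martingale difference with $\|M(t+1)\|\le C\ln^2t/t$. The following hold, with constants depending only on $L,p,R$.*

*(i) $\sum_{t\le s<\zeta}\|\varrho(s+1)\|_1\le t^{-3/4}$.*

*(ii) $\mathbb E[(M_i(t+1)-M_j(t+1))^2\mid\mathcal F_t]\ge c/t^2$ for distinct $i,j\in S$.*

*(iii) $\mathbb E[\sum_{t\le s<\zeta}\|M(s+1)\|^2\mid\mathcal F_t]\le C/t$.*

*Proof.* If $\bar q$ is held fixed, checking the cases $I=0$ and $I=1$ in (1) gives the identity
$$V(t+1)-V(t)=\frac4{\bar q}-2-\frac{4N}{\bar q}(I-\bar q)+\frac{IN^4}{w^2}. \tag{6}$$

The functions $Q_l$ are smooth, positive, and invariant under adding a constant to all coordinates. Under (5), they are therefore bounded below and Lipschitz on the relevant range. Each $\ln w_k$, $k\in S$, changes by $O(\ln^4t/t)$ per round. So the change in $\bar q$ adds only $O(\ln^6t/t)$ to (6).

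We also have $|q_l-\bar q_l|\le\pi$. Indeed, the last $n$ clocks of $S$ are the last $n$ overall unless a layer outside $S$ is uploaded. Finally, $V_l=w_l^2+O(\ln^4t)$. Taking logarithms gives the decomposition, with
$$M_l=-\frac{4N_l}{\bar q_lV_l}(I_l-q_l),\qquad\|\varrho(t+1)\|_1\le C\ln^8t\,\Bigl(\frac1{t^2}+\frac{\pi(t)}t\Bigr).$$
Summing over dyadic intervals and using (5) bounds the sum in (i) by $C\ln^9t/t$.

For (ii), rescale the clocks so that the rates in $S$ lie in $[c,C]$. All other rates are then at least $c$. With probability at least $c$, clock $j$ is first in $S$ and clock $i$ is last overall, so that $(I_i,I_j)=(1,0)$. The same holds for $(0,1)$. The two resulting values of $M_i-M_j$ differ by at least $c/t$.

For (iii), the terms with $s\le t+\ln^3t$ contribute $O(\ln^7t/t^2)$. For later $s$, (F2) and (5) give $\Pr(N_l(s)>k,\ s<\zeta\mid\mathcal F_t)\le(1-c)^k$. Each such term therefore contributes $O(s^{-2})$. ∎

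**Lemma 11.** *(barrier) Let $D(t)$ be a bounded sequence with increments tending to zero, and let $\alpha<\beta$. Suppose that $D(t+1)-D(t)\ge a(t)+\epsilon(t)$, where $\sum\epsilon(t)$ converges, and that $a(t)\ge c/t$ for all large $t$ with $D(t)\in[\alpha,\beta]$. Then $\limsup D\le\alpha$ or $\liminf D\ge\beta$.*

*Proof.* Otherwise $D$ has a limit point in $(\alpha,\beta)$. A late stay in $[\alpha,\beta]$ is finite, and during it $D$ can fall by only $o(1)$. After a late visit near the limit point, $D$ therefore exits above $\beta$. It never again falls below $\beta-o(1)$, a contradiction. ∎

**Proof of Theorem 2.** Fix $S$ with $|S|>K_p(n)$. If $S$ is the set of active layers, then $m(t)^2=O(t)$, and Lemma 8 shows that all other layers are starved. Lévy's Borel–Cantelli lemma then gives $\sum_{s\le t}\pi(s)=O(\ln\ln t)$. With Lemma 7, this shows that $\zeta=\infty$ for some integer $R$ and all large $t_0$. It therefore suffices to prove $\Pr(\zeta=\infty)=0$.

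**Step 1: the heaviest layers repel each other.** Before $\zeta$, the vector $Y-(\ln t)\mathbf 1$ lies in a fixed cube. Let $Y_{(2)}$ be the second largest coordinate of $Y$. Since $|S|$ is unstable, compactness gives $\varepsilon_0>0$ such that $ph+Q\ge2+c$ for every coordinate $j$ with $Y_j\ge Y_{(2)}-\varepsilon_0$. For such a coordinate,
$$\frac{\partial\ln\phi_j}{\partial y_j}=\frac{ph+Q-2}{2-Q}\ge c.$$
This remains true as $Y_j$ is raised to the value of a larger coordinate $Y_i$. By (F1), the resulting value of $\phi_j$ is at most the original $\phi_i(Y)$. Since $\phi_j\ge c/t$, we obtain
$$\phi_i(Y)-\phi_j(Y)\ge\frac ct(Y_i-Y_j)\qquad\text{if }Y_i\ge Y_j\ge Y_{(2)}-\varepsilon_0. \tag{7}$$

**Step 2: two layers must be asymptotically tied at the top.** Work on $\{\zeta=\infty\}$, and let $D_j=\max_iY_i-Y_j$. If $i(t)$ attains the maximum at time $t$, the next increment of $D_j$ is at least that of $Y_{i(t)}-Y_j$. The series $\sum(M_{i(t)}-M_j)$ and $\sum\|\varrho\|_1$ converge almost surely.

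Apply Lemma 11 on $[\alpha,\varepsilon_0]$ for each small $\alpha>0$. It shows that either $D_j\to0$ or $\liminf D_j\ge\varepsilon_0$. The set $J=\{j:D_j\to0\}$ is nonempty, because some layer attains the maximum infinitely often.

Suppose $J=\{i\}$. Choose $j\ne i$ with the smallest value of $\lambda=\liminf D_j$, so that $\varepsilon_0\le\lambda<\infty$. At large times with $|D_j-\lambda|\le\varepsilon_0/2$, we have $Y_j\ge Y_{(2)}-\varepsilon_0$. By (7), Lemma 11 applies on this interval. Both of its alternatives contradict the definition of $\lambda$. Hence $|J|\ge2$.

**Step 3: a tie has probability zero.** This step follows the scheme of [9]. Fix $i\ne j$ and $t_1\ge t_0$. Let $\zeta'$ be the minimum of $\zeta$ and the first time $t\ge t_1$ with $\max(D_i,D_j)>\varepsilon_0$. Put $D=Y_i-Y_j$. By Step 2 and a countable union, it suffices to show that
$$E=\{\zeta'=\infty,\ D\to0\}$$
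is a null event. On $[t_1,\zeta')$, inequality (7) gives $D\cdot(\phi_i-\phi_j)\ge0$.

Condition on $\mathcal F_t$ for a large $t<\zeta'$. Let $b=b_0t^{-1/2}$, and let $\sigma$ be the first $s\ge t$ with $|D(s)|\ge b$ or $s=\zeta'$. Suppose $\sigma>t$. Then $|D|\le2b$ up to and including time $\sigma$. By Lemma 10(ii), the drift and martingale terms raise $D^2$ by at least $c/s^2$ per step in conditional expectation. By Lemma 10(i), the remainders lower it by at most $4bt^{-3/4}$ in total. Optional stopping gives
$$\frac ct\Pr(\sigma=\infty\mid\mathcal F_t)\le4b^2+4bt^{-3/4}\le\frac{5b_0^2}t.$$
For a small constant $b_0$, we conclude that $\sigma<\infty$ with probability at least $1/2$.

If $\sigma=\zeta'<\infty$, then $E$ fails. If $\sigma<\zeta'$, assume by symmetry that $D(\sigma)\ge b$. By Lemma 10(iii), the martingale part of $D$ from $\sigma$ to $\zeta'$ has variance at most $v=C/t$. The one-sided maximal inequality bounds its probability of ever reaching $-b/2$ by
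$$\frac v{v+b^2/4}\le1-c.$$
If it never does, induction shows that the drift stays nonnegative and that $D\ge b/2-t^{-3/4}\ge b/4$ until $\zeta'$. Again $E$ fails.

Thus $\Pr(E\mid\mathcal F_t)\le1-c/2$ for all large $t$. Lévy's zero–one law gives $\Pr(E)=0$. ∎

**Proof of Theorem 3.** Take $S$ to be all layers and $t_0=t_*$, so that $\pi=0$. Let $\bar Y$ be the mean of the coordinates of $Y$, and put $D=Y-\bar Y\mathbf 1$. Then $\phi(Y)=e^{-\bar Y}\phi(D)$ and $D(t_*)=0$.

When all other rates equal one, $Q(a)=\prod_{j=n}^{L-1}j/(j+a)$. At equal rates this gives $Q=n/L$ and $h=H_L-H_n$. By symmetry and scale invariance, the derivative of $\ln Q$ with respect to each other log-rate is $h/(L-1)$. On vectors with coordinate sum zero, the Jacobian of $\phi$ at $0$ is therefore multiplication by
$$\phi_1(0)\Bigl(-1+\frac{L}{L-1}\cdot\frac{ph}{2-n/L}\Bigr).$$
This number is negative by (2). So there are $\varepsilon_0\le1/2$ and $B\ge3$, independent of $R$, such that
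$$\langle D,\phi(D)\rangle\le-c\|D\|^2\quad\text{and}\quad\max_l\phi_l(D)\le B\qquad\text{for }\|D\|\le\varepsilon_0.$$

Choose $R=10B$. The martingales $\sum M$ and $\sum\langle D,M\rangle$, stopped at $\zeta$, have variance $O(1/t_*)$. With probability $1-o(1)$, they are uniformly $o(1)$ as $\eta\to0$. The remainders and the squared increments also sum to $o(1)$. Expanding $\|D\|^2$ now shows that it stays $o(1)$ up to and including time $\zeta$.

The process $\bar Y-\ln t$ starts below $\ln(2B)$ and has negative drift above that level. It therefore stays below $\ln(2B)+o(1)$. So the upper bound on the weights in (5) cannot fail at $\zeta$.

By (F2), the bound on $N_l$ fails at $\zeta$ with probability at most $L\sum_{t\ge t_*}(1-c)^{\ln^2t-1}=o(1)$. If that bound holds, then the lower bound on the weights holds by (3). Hence $\zeta=\infty$ with probability $1-o(1)$, and all layers are active by Lemma 7. Finally, Lemma 11 applied to $-\|D\|^2$, on each interval $[-\varepsilon_0^2,-\alpha]$ with small $\alpha>0$, gives $D\to0$. ∎

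### A.4 Starvation

**Proof of Theorem 4.** Here $m(t)$ is the $(n+2)$-th smallest weight. By Lemma 8 and Theorem 2, it suffices to show that $m(t)^2=O(t)$ with probability $1-o(1)$ as $t_*\to\infty$.

**Lower bound on the weights.** With probability $1-o(1)$,
$$\min_lw_l(t)^2\ge2(t-\ln^2t)\qquad\text{for all }t\ge t_*. \tag{8}$$
Indeed, by (3), a layer causing the first violation has missed at least $\ln^2t$ consecutive uploads. By (F2), each had conditional probability at least $c$. These events have total probability $o(1)$. Below, all processes are stopped if (8) fails.

**Lower bound on the upload probabilities.** We claim that there are $\varepsilon_1,R_1>0$ such that, for large $t$ and all $s\ge t$,
$$m(t)^2\ge R_1t\ \text{ and }\ w_l(s)^2\le(1+\varepsilon_1)m(t)^2\quad\Longrightarrow\quad q_l(s)\ge\frac{4t}{m(t)^2}. \tag{9}$$

Put $U^2=(1+\varepsilon_1)m(t)^2$ and $u^2=2(t-\ln^2t)$. Among the other layers, at least $L-n-2$ have weight at least $m(t)$, and the remaining $n+1$ have weight at least $u$. Layer $l$ is uploaded if it rings after the whole first group and after two members of the second. By (F1),
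$$q_l(s)\ge\int_0^\infty e^{-y}\bigl(1-e^{-y/\sqrt{1+\varepsilon_1}}\bigr)^{L-1}\Pr\bigl(\mathrm{Bin}(n+1,1-e^{-yu/U})\ge2\bigr)\,dy.$$
As $\varepsilon_1\to0$ and $u/U\to0$, Fatou's lemma bounds this below by
$$(1-o(1))\binom{n+1}2\frac{u^2}{U^2}\int_0^\infty y^2e^{-y}(1-e^{-y})^{L-1}dy.$$
The last integral is $1/L$ times the second moment of the maximum of $L$ standard exponentials. It is therefore at least $H_L^2/L$. The hypothesis $n(n+1)H_L^2>4L$ now gives (9).

**Growth over one window.** Choose $R\ge2R_1$, independent of small $\eta$, with $m(t_*)^2\le Rt_*$. Call a time $t$ *good* if $m(t)^2\le Rt$ and every layer with $w_l(t)\le m(t)$ has $N_l(t)\le\ln^2t$. The time $t_*$ is good.

Let $t$ be good, and put $t'=t+\ell$ with $\ell=\lceil\varepsilon t\rceil$. Define a ceiling $\Lambda$ and a probability $\bar q$ by
$$(\Lambda,\bar q)=\begin{cases}\bigl((1+\varepsilon_1)m(t)^2,\ 4t/m(t)^2\bigr),&m(t)^2\ge R_1t,\\[2pt] \bigl(2R_1t,\ c(2R_1)\bigr),&m(t)^2<R_1t.\end{cases}$$
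By (9), or by (8) and (F2), any layer with $w_l^2\le\Lambda$ has $q_l\ge\bar q\ge c$ during the window. For a sufficiently small constant $\varepsilon$, both cases satisfy
$$m(t)^2+4\ell/\bar q\le\min(\Lambda,Rt'). \tag{10}$$

Except with probability $O(1/t)$, no layer misses $\ln^2t-1$ consecutive uploads in the window while under the ceiling.

Consider a layer with $w_l(t)\le m(t)$. Apply (6) with this constant $\bar q$, stopping when $w_l^2>\Lambda$ or $N_l>2\ln^2t$. Since $q_l\ge\bar q$, replacing $I-\bar q$ by $I-q_l$ in (6) gives an upper bound. The resulting martingale has variance $O(t\ln^4t)$. By Doob's inequality, it stays below $\ell$ except with probability $O(\ln^4t/t)$. The initial correction $V-w^2$ and the terms $N^4/w^2$ contribute $O(\ln^8t)$ in total. Up to and including the stopping time,
$$w_l^2\le m(t)^2+(4/\bar q-2)\ell+\ell+O(\ln^8t)\le m(t)^2+4\ell/\bar q.$$

By (10), the ceiling is not exceeded. This applies to at least $n+2$ layers, so $m(t')^2\le\min(\Lambda,Rt')$. Every layer with $w_l(t')\le m(t')$ was under the ceiling throughout the window, and hence has $N_l(t')\le\ln^2t'$. Thus $t'$ is good.

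The failure probabilities over the geometric sequence of windows sum to $O(\ln^4t_*/t_*)=o(1)$. Since $m$ is nondecreasing, $m(t)^2=O(t)$ follows. ∎

### A.5 The Angular Loss

**Proof of Theorem 5.** The gradient of $\angle(\mathbf x,\xi)$ is $-v/\|\mathbf x\|$, where $v$ is the unit tangent vector at $\theta=\mathbf x/\|\mathbf x\|$ pointing toward $\xi$. By rotational symmetry,
$$\mathbb E\angle(\theta,\xi)=\frac\pi2-b\langle\theta,\theta^\star\rangle,\qquad b=\mathbb E[\omega\arcsin\omega]>0,$$
where $\omega$ is one coordinate of a uniform unit vector. We obtain
$$\mathbb E\langle v,\theta^\star\rangle=b\bigl(1-\langle\theta,\theta^\star\rangle^2\bigr),\qquad\mathbb E\langle v,\theta^\star\rangle^2\le\frac1{d-1}. \tag{11}$$
The first relation follows by differentiating under the expectation, which is valid because the angle is Lipschitz. For the second, the integrand is even in $\xi$. We may therefore take $\xi$ uniform, and then $v$ is uniform on the tangent sphere.

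By Lemma 1, the whole schedule is independent of the samples. Condition on it and fix a layer. Let $\theta_k$ be its direction at upload $k$, let $z_k=\langle\theta_k,\theta^\star\rangle$, and let $\alpha_k=\arctan(N_k/w_k)$. Then
$$z_{k+1}=z_k\cos\alpha_k+\langle v_k,\theta^\star\rangle\sin\alpha_k. \tag{12}$$

**(a) and (b).** For an active layer, (3) and Lemma 7 give $\alpha_k=O(k^{-1/3})$. The same holds under FedAvg and uniform selection, where $N_l\le\ln^2t$ eventually. Under dropping, (1) holds with $N=1$, so $\alpha_k=O(k^{-1/2})$. The first part of the proof of Lemma 7 still gives infinitely many uploads.

In all these cases $\prod_{j<k}(1+\tan^2\alpha_j)=w_k/w_0\to\infty$, so $\sum\alpha_k^2=\infty$. By (11), the drift of $z_k$ is
$$b(1-z_k^2)\sin\alpha_k-z_k(1-\cos\alpha_k).$$
For large $k$, this is at least $c\alpha_k^2$ whenever $z_k\le0$. Since $z_k$ is bounded, optional stopping shows that $z_k>0$ infinitely often.

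Fix $\varepsilon\in(0,1/4)$. For large $k$, the drift is at least $c_\varepsilon\alpha_k$ whenever $|z_k|\le1-\varepsilon$. The martingale part $M$ of (12) has increments bounded by $2\alpha_k$. Apply Hoeffding's exponential supermartingale with parameter $\lambda_k=c_\varepsilon/(4\sup_{j\ge k}\alpha_j)$ to get
$$\Pr\Bigl(\exists k'>k:\ M_{k'}-M_k\le-\varepsilon-\frac{c_\varepsilon}2\sum_{j=k}^{k'-1}\alpha_j\Bigr)\le e^{-\varepsilon\lambda_k}.$$
These probabilities are summable. Hence every sufficiently late stay in $\{|z|\le1-\varepsilon\}$ satisfies
$$z_{k'}\ge z_k-\varepsilon+\frac{c_\varepsilon}2\sum_{j=k}^{k'-1}\alpha_j.$$
Starting from a late positive value, $z_k$ therefore exceeds $1-\varepsilon$, and it never again falls below $1-3\varepsilon$. Thus $z_k\to1$. Between uploads the direction moves by at most $\alpha_k\to0$, which proves (a) and (b).

**(c).** For a starved layer, $\cos\alpha_k\to0$. By (11) and (12), $\limsup_k\mathbb Ez_k^2\le1/(d-1)$, conditionally on the schedule. During hold $k$, the direction is a unit vector in the span of the orthonormal pair $\theta_k,v_k$. Its squared inner product with $\theta^\star$ is therefore at most $z_k^2+\langle v_k,\theta^\star\rangle^2$. It follows that
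$$\liminf_{t\to\infty}\mathbb E\bigl[1-\langle\theta_{t,l},\theta^\star\rangle\ \big|\ \text{schedule}\bigr]\ge1-\sqrt{\frac2{d-1}}.$$
The other layers contribute nonnegative terms to $\mathcal E$. Summing over layers and applying Fatou's lemma proves (c). ∎
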